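# A SHORT PROOF THAT GENERALIZED TUMBLEWEED IS PSPACE-COMPLETE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Generalized Tumbleweed is a two-player territorial game, played from an arbitrary configuration of red, white and neutral stones on a hexagonal board of any size. Bahack proved that deciding whether the first player has a forced win is PSPACE-complete.

We give a simpler proof, by a reduction from Geography on bipartite directed graphs. Every vertex becomes a copy of one gadget, and every arc becomes one stone. The graph need not be planar, and there is no crossover gadget. One counter handles all deviations from the intended play: a Geography move gains two points, and any other move gains at most one.

Combinatorial Games, Computational Complexity, Geography, PSPACE-complete Problems, Tumbleweed.

## 1. Introduction

Tumbleweed is a line-of-sight board game designed by Mike Zapawa in 2020. Bahack [1] generalized it and proved it PSPACE-complete, and we know of no other proof. His reduction starts from a formula game on positive 4-CNFs. It uses four types of gadgets, two phases of play, and five size parameters that balance the rewards and punishments of each phase.

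Our reduction has one type of gadget, one phase, and prizes of a single size. It relies only on the hardness of bipartite Geography [3]. From [1] we borrow the crossing corridors between gray walls, the territories behind weak gray stones, the balancing territory for White, and the idea that a shortage of spare moves can protect a crossing. Simulating Geography by forcing moves goes back to Lichtenstein and Sipser [3]; see [2] for an example on a hexagonal board.

In §2 we recall the rules and the decision problem $WGTC$.

In §3 we recall Geography and put it in a convenient form.

In §4 we construct the reduction and prove that $WGTC$ is PSPACE-complete.

In §5 we point out where the simplification comes from.

## 2. Generalized Tumbleweed

2.1. **Board, Stones and Moves.** We use the rules of [1]. The **cells** of the board of size $k$ are the integer pairs $(x,y)$ with $|x|,|y|,|x-y|<k$. The six **directions** are $\pm(1,0)$, $\pm(0,1)$ and $\pm(1,1)$. A cell is empty or holds a red, white or gray stone with a **strength** in $\{1,\dots,6\}$. Empty cells have strength 0. In each direction, a cell **sees** the nearest stone, if there is one.

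The players, Red and White, alternate. A player may pass, or play on any cell for which the number $r$ of seen stones of that player's color exceeds the cell's strength. The content of the cell is then replaced by a stone of that color and of strength $r$. Two consecutive passes end the game, and Red wins if there are more red stones than white ones.

A 6-strong stone can never be replaced. We call a 6-strong gray stone a **wall**.

2.2. **The Decision Problem.** A **configuration** lists the board size, the player to move and the content of every cell. $WGTC$ is the set of configurations in which Red is to move and has a winning strategy.

## 3. Geography

3.1. **The Game and its Complexity.** Geography is played on a directed graph $G$ with a token on a start vertex $s$. Two players alternately move the token along an arc to a vertex it has not yet visited. A player who cannot move loses.

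**Fact 1** (Lichtenstein and Sipser [3]). *Deciding whether the first player wins Geography is PSPACE-complete, even on bipartite directed graphs.*

3.2. **Cyclic Instances.** An instance is **cyclic** if its vertices are partitioned into $V_0,V_1,V_2,V_3$, with $s\in V_0$, so that every arc leads from some $V_i$ to $V_{i+1}$. These indices are taken modulo 4.

*Claim* 2. Geography is PSPACE-hard on cyclic instances.

*Proof.* Take a bipartite instance with sides $V_0\ni s$ and $V_1$. Replace every arc $b\to a$ from $V_1$ to $V_0$ by a path $b\to p\to q\to a$, with new vertices $p\in V_2$ and $q\in V_3$. If a player moves from $b$ to $p$, the opponent must move to $q$. The player then moves to $a$ if it is unvisited, and loses otherwise. So the legal moves are preserved and only losing options are added, which does not change the winner. □

## 4. The Complexity of Generalized Tumbleweed

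### 4.1. Membership in PSPACE.

**Theorem 3.** $WGTC\in$ PSPACE.

*Proof.* Every move other than a pass raises the strength of a cell. A game on $C$ cells therefore has at most $6C$ such moves, and at most $12C+2$ turns. A depth-first search of the game tree uses polynomial space. □

### 4.2. Schematic Description.

Fix a cyclic instance $G$. Add an isolated vertex $z$ to $V_1$, and name the vertices $1,\dots,n$. Red **owns** the vertices of $V_1\cup V_3$, and White owns those of $V_0\cup V_2$. We regard Red as the first player of Geography, so a vertex is always entered by its owner.

Every vertex gets an empty **lane**, which ends at a **door** to a large **room**. An owner's stone in the lane threatens to open the door. The opponent can keep pace only by blocking the lane at a crossing, with a stone that threatens a door in return. These moves will trace a path in $G$.

The lanes form a pinwheel, so that the path leaves each lane nearer to the door than it enters. The blocking stone thus makes a second visit useless. The room of $z$ is a tie-breaker, which counts against the first player who falls behind.

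```
                            D
            |               ^
     D <----+---------------+----        V2
            |               |
        ----+---------------+----> D     V0
            v               |
            D
            V3              V1
```

Figure 4.1. One lane from each class, with the axes drawn perpendicular. D marks a door.

### 4.3. The Gadget and the Configuration.

Let $L=4n+4$ and $N=(2L+3)^2$. Let $e_0,e_1,e_2,e_3$ be $(1,0),(0,1),(-1,0),(0,-1)$. For $v\in V_i$, the cell at **position** $t$ of $v$ is

$$v[t]=4v\cdot e_{i-1}+t\cdot e_i .$$

Write $e=e_i$, and let $f$ be $e$ with its two coordinates exchanged. The six directions are then $\pm e,\pm f,\pm(e+f)$. The **gadget** of $v$ is given by Table 1.

| Part | Cells | Initial content |
|---|---|---|
| lane | $v[t]$ for $-L<t<L$ | empty |
| door | $d=v[L]$ | gray, strength 2 |
| room | $v[t]$ for $L<t\le L+2N$ | empty |
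| key | $d+f$ | owner's color, strength 1 |
| support | $d-e-f$ | owner's color, strength 6 |
| guards | $d+2f$ and $d+e+2f$ | opponent's color, strength 6 |

TABLE 1. The gadget of a vertex

```
      ##  ##  R6  R6  ##  ##
        ##  ##  W1  ##  ##  ##
   lane   ..  ..  G2  ..  ..  ..   room
            ##  W6  ##  ##  ##  ##
```

Figure 4.2. A door owned by White. Here $e$ points right, $f$ points up and left, `##` is a wall and `..` is an empty cell.

The configuration $c(G)$ has board size $3N$ and Red to move. It consists of the $n$ gadgets together with:

(1) for every arc $v\to w$, a **lamp**: a 6-strong stone of the owner of $w$, at $v[4w]+(1,1)$;

(2) a 6-strong white stone at $s[0]$ and a 6-strong red stone at $z[L-1]$;

(3) White's **bonus**: 6-strong white stones at $(L+j,L+j)$ for $1\le j\le N$;

(4) walls on all remaining cells.

Two properties follow from the coordinates.

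***Crossings.*** Lanes of the same owner are parallel, and two lanes of different owners share exactly one cell, their **crossing**. For $v\in V_i$ and $w\in V_{i+1}$ it is

$$v[4w]=w[-4v]. \tag{$*$}$$

So an arc's crossing has a positive position on its tail and a negative position on its head. A crossing has two neighbors outside its two lanes. Both are walls, except that one is a lamp when the two vertices are joined by an arc. The cell $v[-L]$ behind each lane is a wall.

***Separation.*** The neighbors of every door and key are as in Figure 4.2, up to orientation and color, and a room borders only its door and walls. Indeed, parallel lanes are at least 4 apart, and a gadget occupies only the offsets $-f,0,f,2f$ from its line. The door, key, room and their neighbors have coordinate at least $L-1$ along $e$. The lamps and the other player's gadgets have coordinate at most $L-2$ along $e$. The bonus touches no gadget.

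### 4.4. Levels and the Lead.

From now on we consider only configurations reachable from $c(G)$. A door has

- **level 2** (it is **open**) if it holds a stone of its owner;
- **level 1** (it is **threatened**) if it is gray, its key has the owner's color, and it sees a stone of the owner along its lane;
- **level 0** otherwise.

*Claim* 4. (a) Only the owner can ever play on a door or in its room, and the room is empty until the door is open.

(b) If a door is threatened, its owner can open it, and the opponent can **lock** it, that is, bring it to level 0 by playing on the key. Neither move changes another level.

(c) A move changes the level of a door by at most 1, and only if it is played on that door, its key or its lane. The owner's moves never lower the level, and the opponent's moves never raise it.

*Proof.* (a) A room cell sees only walls, the door and stones in the room. So a player can enter the room only after taking the door. Until the opponent has taken it, the door sees at most two of the opponent's stones: the key and one in the lane. That is not enough, since its strength is at least 2.

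(b) A threatened door sees three stones of the owner: the key, the support and one in the lane. So the owner can play on it. While the door is gray, the key can see a stone of the owner only in direction $-(e+f)$, so the owner cannot play on the key. The key of a threatened door is therefore the original 1-strong stone, and the two guards let the opponent replace it. Neither cell affects any other level.

(c) The level depends only on the door, the key and the lane. By (a), level 2 is permanent. It can be reached only from level 1, because opening the door needs all three stones listed in (b). Finally, a move can change the color of the key, or of the stone seen along the lane, only to the mover's color. □

Define Red's **lead** as

$$(\text{sum of the levels of Red's doors})-(\text{sum of the levels of White's doors})-1,$$

and White's lead as its negative. By Claim 4(c), a move raises the mover's lead by 0, 1 or 2. Borrowing a chess term, we call a move that raises it by 2 a **cross-check**.

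Gadgets meet only at crossings. A cross-check is thus played on a crossing, lowers a door of the opponent from level 1 to 0, and raises a door of the mover from level 0 to 1. *Neither door is that of $z$*, whose view of its lane always ends at the 6-strong stone $z[L-1]$.

### 4.5. The Protocol.

Let $\pi=(v_0,\dots,v_j)$ be a simple directed path in $G$ with $v_0=s$. The **protocol configuration** $c(\pi)$ is obtained from $c(G)$ as follows. For each $1\le h\le j$, put a 1-strong stone of the owner of $v_h$ on the crossing of $v_{h-1}$ and $v_h$. Give the turn to the player who does not own $v_j$. For $j=0$ this is $c(G)$ itself.

By $(*)$, the lanes of $c(\pi)$ look as follows.

- The lane of $v_j$ holds a single stone, of its owner.
- For $h<j$, the lane of $v_h$ holds two stones: one of its owner at a position $\le 0$, and a **blocker** of the opponent at a position $>0$.
- All other lanes, except that of $z$, are empty.

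So the doors of $v_j$ and $z$ have level 1, and all others have level 0. Whichever player owns $v_j$, *that player's lead is exactly 1*.

### 4.6. Correctness Claims.

*Claim* 5. The cross-checks in $c(\pi)$ are exactly the moves that lead to $c(v_0,\dots,v_j,w)$, where $v_j\to w$ is an arc and $w$ is not on $\pi$.

*Proof.* Let $P$ be the player to move. For such an arc, the crossing of $v_j$ and $w$ is empty and sees exactly one stone of $P$, the lamp. Playing there produces $c(v_0,\dots,v_j,w)$ and raises $P$'s lead from $-1$ to $1$.

Conversely, a cross-check must lower the door of $v_j$. It is therefore played on the crossing $x$ of $v_j$ with some vertex $w$ of $P$, and it raises the door of $w$. In particular, no stone lies between $x$ and that door.

Suppose $v_j\to w$ is not an arc. Then there is no lamp of $P$ next to $x$, and there is no stone of $P$ in the lane of $v_j$. So $x$ can see a stone of $P$ in just one direction: along the lane of $w$, away from the door. Since the move is legal, $x$ does see such a stone, and $x$ is empty. But then the door of $w$ already sees that stone through $x$, and the move does not change its level. This is a contradiction.

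So $v_j\to w$ is an arc, and by $(*)$ the position of $x$ on $w$ is negative. If $w$ were on $\pi$, its blocker would lie between $x$ and the door. Hence $w$ is not on $\pi$. □

*Claim* 6. Suppose $P$ is to move, $P$'s lead is at least 0, and at most one door of $P$ other than that of $z$ is threatened. Then $P$ can force the game to end with more stones than the opponent.

*Proof.* On every turn, $P$ follows the first applicable rule:

(1) Open a threatened door of $P$, other than that of $z$ if possible.

(2) Lock a threatened door of the opponent.

(3) Play on the empty cell nearest to the door in an unfilled room behind an open door of $P$.

(4) Pass.

Rules (1) and (2) are legal by Claim 4(b). Rule (3) is legal because the cell is adjacent to a stone of $P$.

After this turn, $P$'s lead is at least 1. Indeed, rules (1) and (2) raise it by 1. If neither applies, all levels are even, so the lead is odd and was already at least 1. Moreover, no door of $P$ other than that of $z$ is now threatened, so the opponent has no cross-check. The reply therefore leaves $P$ a lead of at least 0, and it raises no door of $P$. The hypothesis thus holds on each of $P$'s turns.

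The game is finite, and it ends on a board on which $P$ has passed. On that board no door is threatened, $P$'s lead is at least 1, and the rooms behind $P$'s open doors are full. Let Red have $a$ open doors and White $b$, so that Red's lead is $2a-2b-1$.

By Claim 4(a), the rooms and the bonus hold at most $2Na$ red stones and at most $2Nb+N$ white stones, with equality for $P$. On these cells $P$ is therefore ahead by at least $N$ times $P$'s lead, hence by at least $N$. All other red and white stones lie in the region $|x|,|y|\le L+1$. It has $N$ cells, including a wall at the origin, so there are fewer than $N$ such stones. Thus $P$ has more stones in total. □

### 4.7. The Main Theorem.

**Theorem 7.** *$WGTC$ is PSPACE-complete.*

*Proof.* The configuration $c(G)$ has $O(n^4)$ cells and is computable in polynomial time. By Theorem 3 and Claim 2, it suffices to show that the winner $P$ of Geography on $G$ also wins $c(G)$.

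As long as the opponent plays cross-checks, $P$ reads them as Geography moves by Claim 5, and plays the cross-checks prescribed by a winning Geography strategy. Geography is finite and $P$ is never stuck in it. So eventually, in some $c(v_0,\dots,v_j)$, the opponent passes or makes another move that is not a cross-check.

Before that move, $P$ owned $v_j$ and had lead 1, and only the doors of $v_j$ and $z$ were threatened. After it, $P$'s lead is at least 0 and no door of $P$ is newly threatened. By Claim 6, $P$ wins. □

*Remark.* As in [1], hardness also holds under log-space reductions. The subdivision in Claim 2 is local once the two sides are given, and each cell of $c(G)$ is determined by arithmetic on $O(\log n)$-bit numbers. The standard argument behind Fact 1 is log-space too, as we now recall.

Start from the log-space complete problem [4] of evaluating $\exists x_1\forall x_2\cdots\exists x_m\,\psi$, with $m$ odd and $\psi$ in CNF. For each $i\le m$ take the paths $a_i\to x_i\to b_i$ and $a_i\to\neg x_i\to b_i$, and the arc $b_i\to a_{i+1}$. Add an arc from $a_{m+1}$ to each clause. For each literal $\ell\in\{x_i,\neg x_i\}$ of a clause, add an arc from the clause to $\neg\ell$ if $i$ is odd, and a new path of length two from the clause to $\ell$ if $i$ is even. This graph is bipartite, and the side of a vertex is determined by its type and the parity of its index. Starting at $a_1$, the players alternately choose the true literals by visiting them. The second player then picks a clause, and loses exactly when it contains a true literal.

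## 5. Conclusion

5.1. **Where the Simplification Comes From.** In [1], truth values are chosen first and transported across the board afterwards. Each stage needs its own incentives, and the transport has to survive the crossings. Here nothing is transported: the moves of Geography are themselves played on the crossings, and a blocker records that a vertex has been visited. Since either player can settle a threat in one move, a threatened room may be counted as half a room, as is customary for unsettled points in Go endgames. This count replaces the separate analysis of each kind of deviation.

5.2. **Gray Stones.** Like the original reduction, ours uses many gray stones. It does not answer Bahack's question [1, §5.3] of whether they can be avoided, and it says nothing about configurations reachable from the standard setup.
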